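# Sharp Sample Complexity of Parameter-linear Continuous-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy output samples are needed to estimate the $p$ coefficients of a typical system $y^{(m)}=\theta^\top\phi(y,\dots,y^{(m-1)})$ to mean absolute error $\varepsilon$, from $R$ runs of duration $T$. No rank or excitation condition is assumed. For any linearly independent analytic features and a short horizon, the answer has order $\varepsilon^{-2}T^{-2(m+\lceil p/R\rceil-1)}$. When the features are all monomials up to a growing degree, it is $\varepsilon^{-2}e^{\Theta(p)}$ on every fixed horizon, and $\varepsilon^{-2}T^{-(2+o(1))p/R}$ on short horizons that need not shrink with $p$. Below this threshold, every estimator fails on all but an exponentially small fraction of systems.

## 1. Introduction

A restoring force, a drag law or a diode characteristic is often unknown in form as well as in size. The usual remedy is to expand it in a dictionary of features, which gives a differential equation that is linear in a long vector of coefficients. Before running an experiment, one would like to know whether those coefficients can be recovered, and what each additional coefficient costs.

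Kuang and Lin (2023) posed the finite-sample estimation problem for hyperjerk systems, whose state is the output together with its derivatives. Their error bound is conditional on $\bar\sigma$, the least singular value of the normalized regressors along the true trajectory. In a freely evolving system, the unknown parameter itself determines $\bar\sigma$, which could be zero or arbitrarily small. We remove this condition and prove matching bounds on the sample size. For polynomial dictionaries and one short run, each additional coefficient multiplies the required number of samples by about $T^{-2}$.

## 2. Problem statement

Fix an order $m\ge2$. The state is $\xi=(y,\dot y,\dots,y^{(m-1)})$, and
$$y^{(m)}=\theta^\top\phi(\xi),\qquad \theta\in\mathbb R^p. \tag{1}$$
We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm.

**Assumption 1.** The features $\phi_1,\dots,\phi_p$ are linearly independent, holomorphic on $\{|\xi|<1\}\subset\mathbb C^m$, and real at real points. The number $B\ge1$ bounds $\sum_j|\phi_j|$ on $\{|\xi|\le0.9\}$.

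The *complete dictionary of degree $d$* consists of the $p=\binom{d+m}{m}$ monomials of total degree at most $d$. For it we take $B=10^m$, whatever the value of $d$.

The system is run $R$ times, from unknown initial states $x_1,\dots,x_R$. We observe
$$z_{r,i}=y_r(iT/n)+w_{r,i},\qquad 1\le r\le R,\quad 1\le i\le n. \tag{2}$$

**Assumption 2.** The $w_{r,i}$ are uncorrelated, with mean zero and variance at most one. Their law may depend on the system.

Put $\vartheta=(\theta,x_1,\dots,x_R)$, and let $\mu$ be the uniform probability measure on
$$\mathcal K=[-1,1]^p\times[-\tfrac14,\tfrac14]^{mR}.$$
Since solutions can blow up, let $\mathcal K_T\subset\mathcal K$ be the set on which every run satisfies $|\xi_r|\le1/3$ throughout $[0,T]$. Put $\tau=1/(12B)$. By (3) below, $\mathcal K_T=\mathcal K$ when $T\le\tau$.

**Definition 1.** An estimator $\hat\theta$ *succeeds at* $\vartheta\in\mathcal K_T$ if $\mathbb E\|\hat\theta-\theta\|\le\varepsilon$ under every noise law allowed by Assumption 2. The *sample complexity* $n^*$ is the least $n$ for which some estimator succeeds on a set of measure at least $(1-\delta)\mu(\mathcal K_T)$.

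Section 8 shows that an exceptional set must be allowed.

**Problem 1.** Determine the dependence of $n^*$ on $\varepsilon$, $T$ and $p$, without assumptions on excitation.

## 3. Related work

### 3.1 A convergence rate does *not* solve Problem 1

Kuang and Lin (2023) obtain mean absolute error $O(n^{-\alpha/(2m+3)})$ for $\alpha$-Hölder features. Kuang and Lin (2025) study bias corrections. For fully observed smooth systems, Gugushvili and Klaassen (2012) and Dattner and Klaassen (2015) construct direct estimators with rate $n^{-1/2}$. These results assume identifiability or a rank condition. They leave open the size of the constant in front of the rate, which we show to be exponential in $p$.

### 3.2 Identifiability and conditioning results do *not* solve Problem 1

Sontag (2002) shows that $2p+1$ generic exact experiments separate any parameters of an analytic system that can be separated at all. Pan and Bölcskei (2026) compare equations through their solution sets. Neither addresses a fixed number of noisy trajectories.

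Ill-conditioning of polynomial dictionaries is documented numerically by Feng et al. (2026). Quinn et al. (2019) prove that the widths of the prediction set of an analytic model decay at least geometrically. Problem 1 also needs the reverse direction: a guarantee that the worst parameter combination is no less visible than geometric decay suggests.

Two-sided results exist for exponential sums (Batenkov et al., 2021). The exponent $2m-1$ familiar from that theory agrees with our $m+p-1$ for one run of a linear system.

### 3.3 Estimates on a fixed curve do *not* solve Problem 1

A lower bound for polynomials restricted to a curve is called a transcendence measure. For a fixed field with algebraic coefficients and constructible orbits, Binyamini (2019) obtains $\exp(-Cd^{2m(m+1)}\log d)$ on Zariski-dense trajectories. Comte and Yomdin (2018) bound determinants of Taylor coefficients for rational and random series, and theirs is the closest method to ours. Binyamini and Salant (2026) give sharp estimates in the related problem of counting zeros.

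Here the curve changes with $d$, because the field itself has degree $d$. We also need the bound $e^{-Cd^m}$, with no logarithm. That bound is false for some fixed trajectories: on $(t,e^t)$ the correct order is $\exp(-\frac12d^2\log d+O(d^2))$ (Coman and Poletsky, 2003).

## 4. A determinant-based approach

Given the earlier Taylor coefficients of $y$, equation (1) makes the next one a linear function of $\theta$. A run is therefore a sequence of adaptive linear measurements, each weaker than the last by a factor of about $T$.

**For the lower bound**, we move $\theta$ orthogonally to the first measurements. These moves preserve volume, as in the average-case theory of adaptive information (Wasilkowski and Woźniakowski, 1984). They turn a two-point argument into a statement about nearly all systems.

**For the upper bound**, the measurements must be quantitatively independent. Their determinant is a Wronskian, known in foliation theory as the extactic determinant (Pereira, 2001). A determinant of size $e^{-Cp^2}$ could still hide a single singular value of that size. We exclude this by enlarging the dictionary slightly, so that one small polynomial has many small multiples. Related uses of multiples occur in transcendence theory; see Laurent and Roy (1999).

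### 4.1 Contributions

**Automatic excitation.** A dimension count specific to (1) shows that every dictionary satisfying Assumption 1 is excited by almost every system.

**An excitation bound uniform in the degree.** We construct one system with unusually small Taylor denominators. We transfer its determinant bound to most of $\mathcal K$ by a Cartan-type estimate with no loss in dimension. Nazarov et al. (2003) prove estimates of this kind on Euclidean balls.

**Matching statistical bounds.** Together with the volume argument, these results determine $n^*$.

## 5. Preliminaries

Unless stated otherwise, $c,C>0$ depend only on $m,R,B$ and may change from line to line. The norm of a polynomial in $\xi$ is the Euclidean norm of its coefficients. For a multi-index, $|\beta|$ is its total degree. The coefficient of $t^i$ in $g$ is $[t^i]g$.

For $\theta\in[-1,1]^p$, the vector field of (1) is bounded by $B$ on $\{|\xi|\le0.9\}$. By Cauchy's estimate it is $C$-Lipschitz on $\{|\xi|\le1/2\}$. Hence a solution starting at $|x|\le1/3$ is holomorphic for $|t|<2\tau$, and
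$$|\xi(t)-x|\le B|t|. \tag{3}$$
Grönwall's inequality along rays gives, for two such solutions and $|t|\le\tau$,
$$|\xi(t)-\tilde\xi(t)|\le C|x-\tilde x|+C|t|\max_{|u|\le|t|}\big|(\theta-\tilde\theta)^\top\phi(\xi(u))\big|. \tag{4}$$
For arbitrary $\theta,\tilde\theta\in\mathbb R^p$, (4) holds near $t=0$ with a constant depending on them.

We quote three results.

- **(F1)** (Binyamini, 2016, Cor. 1.) Take a nonsingular point of a polynomial vector field of degree at most $d$ on $\mathbb C^m$, and let $D\ge m-1$. Along the trajectory through that point, a polynomial of degree at most $D$ vanishes either identically or to order at most $2^{m+1}(D+(m-1)(d-1))^m$.
- **(F2)** (Ostrowski's theorem; see Kolchin, 1968.) Let $\mathcal F\supset\mathbb C$ be a differential field of meromorphic functions. If meromorphic functions with derivatives in $\mathcal F$ are algebraically dependent over $\mathcal F$, then a nontrivial linear combination of them with constant coefficients lies in $\mathcal F$.
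- **(F3)** (Mahler, 1962.) Polynomials in $m$ variables satisfy $\|Q\|\,\|H\|\le2^{m\deg(QH)}\|QH\|$.

## 6. Solution to Problem 1

### 6.1 Excitation

Let $\ell_i(\theta,x)=[t^i]\phi(\xi(t))\in\mathbb R^p$, where $\xi(0)=x$. Define
$$\bar\sigma^2=\min_{\|b\|=1}\frac1T\sum_r\int_0^T\big(b^\top\phi(\xi_r)\big)^2dt,\qquad 
\gamma_k=\min_{\|b\|=1}\ \max_{r,\ 0\le i<k}\tau^i|b^\top\ell_i(\theta,x_r)|.$$
For $R=1$, $\bar\sigma$ is the large-sample limit of the constant in Kuang and Lin (2023).

**Theorem 1.** *Let $k=\lceil p/R\rceil$. Under Assumption 1, $\gamma_k>0$ for almost every $\vartheta\in\mathcal K$. Moreover, $\bar\sigma\ge c\,64^{-k}\gamma_k^2\,T^{k-1}$ for all $T\le\tau/64$.*

The proof is in Appendix A. The next theorem controls the constant as the dictionary grows.

**Theorem 2.** *Take the complete dictionary of degree $d>m$. Let $0<\lambda\le1$ and $s\ge1$. Outside a set of $\mu$-measure at most $e^{-s}$,*
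$$\bar\sigma\ \ge\ \exp(-Cs\lambda^{-m}p)\;T^{(1+\lambda+1/d)^m\,p/R}\qquad\text{for all }T\le\tau/64,$$
*where $C$ depends only on $m$ and $R$.*

The proof is in Appendix B.

### 6.2 Estimation

Let $\Pi$ map the $n$ samples of a run to their least squares polynomial of degree less than $K$. For functions $v=(v_1,\dots,v_R)$, let $\xi[v_r]$ be $(v_r,\dots,v_r^{(m-1)})$ with each coordinate clipped to $[-\frac12,\frac12]$. Put
$$\mathcal R(\tilde\theta,v)^2=\frac1T\sum_r\int_0^T\big(v_r^{(m)}-\tilde\theta^\top\phi(\xi[v_r])\big)^2dt .$$

We use two estimators, choosing minimizers measurably.

- The *direct estimator* $\hat\theta$ minimizes $\mathcal R(\cdot,\Pi z)$ over $[-1,1]^p$. It follows Kuang and Lin's plan of differentiating and then regressing, and is a convex quadratic program.
- The *minimum distance estimator* $\check\vartheta$ minimizes over $\mathcal K$ the sum of squares of $\Pi(z_r-y_r)$ at the sampling times. Its parameter component is $\check\theta$.

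**Theorem 3.** *Let $T\le\tau/64$ and $\vartheta\in\mathcal K$.*

*(a) If $K=\lceil\log n\rceil$ and $n\ge200$, then*
$$\mathbb E\|\hat\theta-\theta\|\le\frac{C(\log n)^{2m+2}}{T^m\bar\sigma\sqrt n}.$$

*(b) There is $C_0=C_0(m,R,B)$ such that, if $0<\sigma_0\le\min(1,\bar\sigma)$, $K=\lceil C_0(1+\log\sigma_0/\log T)\rceil$ and $n\ge4K^2$, then*
$$\mathbb E\|\check\theta-\theta\|\le\frac{CK^{2m+2}}{T^m\sigma_0\sqrt n}.$$

The proof is in Appendix C.

### 6.3 Sample complexity

**Theorem 4 (main result).** *Fix $m$, $R$ and $0<\delta<1/2$.*

*(a) Any dictionary. Under Assumption 1 there are $c,C>0$, depending on $\phi,R,\delta$, such that for $T\le\tau/64$ and $\varepsilon\le1/(50p)$,*
$$c\,\varepsilon^{-2}\,T^{-2(m+\lceil p/R\rceil-1)}\ \le\ n^*\ \le\ C\,\varepsilon^{-2}\,T^{-2(m+\lceil p/R\rceil-1)}.$$

*(b) Complete dictionaries, sharp exponent. For $0<\eta<1$ there are $T_0,\varepsilon_0,d_0>0$, depending only on $m,R,\delta,\eta$, such that for $T\le T_0$, $\varepsilon\le\varepsilon_0$ and $d\ge d_0$,*
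$$\varepsilon^{-2}\,T^{-(2-\eta)p/R}\ \le\ n^*\ \le\ \varepsilon^{-2}\,T^{-(2+\eta)p/R}.$$
*If $n$ is at most the left side, every estimator succeeds on a set of measure at most $2^{-\eta p/4}$.*

*(c) Complete dictionaries, any horizon. For every $T>0$ there are $c,C,\varepsilon_0,d_0>0$, depending only on $m,R,\delta,T$, such that for $\varepsilon\le\varepsilon_0$ and $d\ge d_0$,*
$$\varepsilon^{-2}e^{cp}\le n^*\le\varepsilon^{-2}e^{Cp}.$$

*The lower bounds hold even if the noise is independent standard Gaussian and the initial states are known.*

The proof is in Appendix D. In (b), $T_0$ does not depend on $d$, so the threshold applies to arbitrarily large dictionaries on one fixed window. By Theorem 3(a), the direct estimator attains the upper bounds in (b) and (c) up to a power of $\log(1/\varepsilon)$.

## 7. Worked example

The Van der Pol dictionary $\phi=((1-y^2)\dot y,\ y)$ has $m=p=2$. If the form of the force is unknown, one might use instead the complete cubic dictionary, with $p=10$. Theorem 4(a) gives the following orders of $\varepsilon^2n^*$ as $T\to0$, for typical systems in each family.

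| Dictionary | $R=1$ | $R=2$ | $R=10$ |
|---|---|---|---|
| Van der Pol | $T^{-6}$ | $T^{-4}$ | $T^{-4}$ |
| Complete cubic | $T^{-22}$ | $T^{-12}$ | $T^{-4}$ |

For large dictionaries, part (b) says that a second run replaces $\varepsilon^2n^*$ by roughly its square root.

## 8. Theoretical example

Take $m=2$, $R=1$ and a complete dictionary with $d\ge2$. A solution of $\ddot y=-y$ has constant energy $y^2+\dot y^2=E$. It therefore also solves $\ddot y=-y+a(y^2+\dot y^2-E)$ for every $a$. No amount of data determines $a$, so Theorem 4 fails for $\delta=0$.

Linearity in the parameter alone does not give Theorem 1. Consider the planar system $\dot x=(\theta_1+\theta_2\|x\|^2)Jx$, where $J$ is a quarter turn. Its two vector fields are analytic and linearly independent, yet a run reveals only $\theta_1+\theta_2\|x(0)\|^2$. The scalar structure of (1) is what prevents such a failure from being generic.

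## 9. Conclusion

For systems of the form (1) with analytic features, excitation holds almost everywhere and need not be assumed. To our knowledge, Theorem 4 gives the first sample complexity bounds for this class that

1. assume no rank condition,
2. match in the accuracy, the horizon and the number of parameters, and
3. show that the difficulty is shared by nearly all systems.

The constants depend on $m$ and $R$, and we do not treat orders that grow with $p$. The leading constant in the exponent is identified for short horizons only.

## Appendix A. Proof of Theorem 1

### A.1 From Taylor coefficients to excitation

**Lemma 5.** *Let $g$ be holomorphic and bounded by $1$ on the unit disc. Suppose $|[t^i]g|\ge A>0$ for some $i<k$. Then for $0<h\le1/64$,*
$$\Big(\frac1h\int_0^h|g|^2\Big)^{1/2}\ge\tfrac12\,64^{-k}A^2h^{k-1}.$$

*Proof.* The coefficients of the $j$th orthonormal Legendre polynomial on $[0,1]$ have modulus at most $\sqrt{2j+1}\,6^j$. So each coefficient of a polynomial of degree less than $K$ is at most $K6^{K-1}\le8^K$ times its $L^2[0,1]$ norm.

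Take $J=k+\lceil\log_8(1/A)\rceil$ and $K=k-1+J$, and truncate the series of $g(ht)$ below degree $K$. The remainder is at most $2h^K$ on $[0,1]$. The norm in question is therefore at least $8^{-K}Ah^{k-1}-2h^K$. Since $4\cdot8^Kh^J\le4\cdot8^{k-1-J}\le A$, the second term is at most half the first. Finally, $8^{-K}\ge64^{-k}A$. ∎

Applying the lemma to $g(t)=b^\top\phi(\xi_r(\tau t))/B$ gives, for every $k\ge1$ and $T\le\tau/64$,
$$\bar\sigma\ge c\,64^{-k}\gamma_k^2\,T^{k-1}. \tag{A.1}$$

### A.2 A dimension count

**Lemma 6.** *For some $(\theta,x)\in(-1,1)^p\times(-\frac14,\frac14)^m$, the functions $\phi_j(\xi(t))$ are linearly independent.*

*Proof.* Let $Z(\theta,x)=\{b:b^\top\phi(\xi(t))\equiv0\}$, the orthogonal complement of the vectors $\ell_i(\theta,x)$. Let $j$ be its least dimension. The $\ell_i$ are analytic, so this dimension is attained on an open set $\mathcal U$, on which $Z$ is locally spanned by analytic sections. Suppose $j\ge1$.

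Let $h\ge0$ be the largest integer such that
$$b^\top(\partial^\beta\phi)(\xi(t))\equiv0\quad\text{for all }(\theta,x)\in\mathcal U,\ b\in Z(\theta,x),\ |\beta|\le h. \tag{A.2}$$
It is finite, because a nonzero analytic function cannot vanish to infinite order. By maximality, there are a point of $\mathcal U$, a vector $b\in Z$ and an index $|\beta|=h$ such that the gradient of $g=b^\top\partial^\beta\phi$ is not identically zero along the trajectory. Work at that point.

Let $v$ be the derivative of $y$ in a direction $(\Delta\theta,\Delta x)$. With $f=\theta^\top\phi$, it solves
$$v^{(m)}-\sum_{i=0}^{m-1}\partial_if(\xi)\,v^{(i)}=\Delta\theta^\top\phi(\xi),$$
with initial data $\Delta x$. The right sides fill a space of dimension $p-j$, so the functions $v$ fill a space of dimension $p-j+m$.

Now extend $b$ to a section of $Z$ and differentiate (A.2) in the same direction:
$$Lv:=\sum_{i=0}^{m-1}\partial_ig(\xi)\,v^{(i)}=-\Delta b^\top(\partial^\beta\phi)(\xi).$$
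By (A.2), the right side lies in a space of dimension at most $p-j$. The operator $L$ is nonzero and has order at most $m-1$, so its kernel among analytic functions has dimension at most $m-1$. Thus the functions $v$ span at most $p-j+m-1$ dimensions, a contradiction. ∎

Fix the parameter and trajectory given by Lemma 6. We choose initial states $x_r=\xi(t_r)$ in turn. Let $E\subset\mathbb R^p$ be the orthogonal complement of the vectors $\ell_i(\theta,x_{r'})$ with $i<k$ and $r'<r$.

If $E\ne0$, a basis of $E$ gives linearly independent analytic functions $b^\top\phi(\xi(t))$. Their Wronskian is nonzero at some arbitrarily small $t_r$. This choice lowers $\dim E$ by $\min(k,\dim E)$.

Since $Rk\ge p$, we end with $E=0$. Hence some $p\times p$ minor of the matrix with rows $\ell_i(\theta,x_r)$, $i<k$, is a nonzero analytic function of $\vartheta$. Its zero set is null, so $\gamma_k>0$ almost everywhere. With (A.1), this proves Theorem 1. ∎

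## Appendix B. Proof of Theorem 2

### B.1 The determinant

Put $D=d+\lceil\lambda d\rceil\le2d$, $\bar p=\binom{D+m}{m}$ and $\bar k=\lceil\bar p/R\rceil$. Then
$$\bar p\le(D/d)^mp\le(1+\lambda+1/d)^mp. \tag{B.1}$$
Choose integers $0\le k_r\le\bar k$ with sum $\bar p$. Let $W(\vartheta)$ be the determinant of the square matrix with entries $[t^i]\xi_r(t)^\beta$, whose rows are the pairs $(r,i)$ with $i<k_r$ and whose columns are the indices $|\beta|\le D$. The dynamics still have degree $d$. The function $W$ is a polynomial in $\vartheta$.

Consider complex arguments with
$$|x_r|\le0.8,\qquad|\theta_\beta|\le4\cdot1.1^{|\beta|}. \tag{B.2}$$
The vector field is then bounded by $4\cdot100^m$ on $\{|\xi|\le0.9\}$, so solutions remain there for $|t|\le c$. By Cauchy's estimate, the entries in row $(r,i)$ are at most $C^i$. Hence
$$|W|\le e^{Cp^2}\quad\text{on the set (B.2).} \tag{B.3}$$

### B.2 One system with a large determinant

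**Lemma 7.** *There is $\vartheta_*\in\mathcal K$ with $|W(\vartheta_*)|\ge e^{-Cp^2}$.*

An arbitrary rational system has factorial Taylor denominators, which would give only $e^{-Cp^2\log p}$. We use a solution in which only every $d$th Taylor coefficient can be nonzero.

*Proof.* For a real parameter $\kappa$, let $v$ solve
$$v^{(m)}=(t+\kappa v)^{d-m+1}+(t+\kappa v)^{d-1}v^{(m-1)},\qquad v(0)=\dots=v^{(m-1)}(0)=0. \tag{B.4}$$
Then $Y=t+\kappa v$ solves the autonomous equation of degree $d$
$$Y^{(m)}=\kappa Y^{d-m+1}+Y^{d-1}\big(Y^{(m-1)}-Y^{(m-1)}(0)\big),$$
with initial state $(0,1,0,\dots,0)$. Write $\Xi=(Y,\dots,Y^{(m-1)})$.

Put $I=2^{m+1}(D+md)^m\le Cp$. For a curve $\zeta$ in $\mathbb C^m$, let $\mathcal T(\zeta)$ be the matrix with entries $[t^i]\zeta^\beta$, for $0\le i\le I$ and $|\beta|\le D$.

*Step 1: rank.* We first show that $t,v',\dots,v^{(m-1)}$ are algebraically independent when $\kappa=0$. In that case $u=v^{(m-1)}$ is entire and satisfies
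$$u'=t^{d-m+1}+t^{d-1}u,\qquad u(0)=0.$$
Comparing degrees shows that $u$ is not a polynomial. Being entire, it is therefore transcendental over $\mathbb C(t)$. This settles $m=2$.

For $m\ge3$, the functions $v',\dots,v^{(m-2)}$ generate over $\mathbb C(t)$ the same field as the integrals $\int_0^ts^iu(s)\,ds$, $0\le i\le m-3$. Suppose these are algebraically dependent over $\mathbb C(t,u)$. By (F2), some $G\in\mathbb C(t,u)$ has derivative $q(t)u$, where $q\ne0$ is a polynomial of degree at most $m-3$.

Expand $G$ formally in descending powers of $u$, with leading term $A(t)u^h$. Necessarily $h\ge1$. Comparing coefficients of $u^h$ shows that $A'+ht^{d-1}A$ equals $q$ if $h=1$, and $0$ otherwise. A pole of $A$ would give a pole of this expression, so $A$ is a nonzero polynomial. The expression then has degree at least $d-1>m-3$, a contradiction.

At $\kappa=0$, the curve $\zeta_\kappa=(t+\kappa v,v',\dots,v^{(m-1)})$ is a trajectory of a nonsingular polynomial field of degree $d$. By (F1), $\mathcal T(\zeta_0)$ has rank $\bar p$. By continuity, so does $\mathcal T(\zeta_\kappa)$ for small $\kappa$. For $\kappa\neq0$, $\Xi$ is an invertible affine image of $\zeta_\kappa$. Hence $\mathcal T(\Xi)$ has rank $\bar p$ for small $\kappa\ne0$.

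*Step 2: denominators.* The solution of (B.4) has the form $v=\sum_{j\ge1}v_jt^{dj+1}$. Let
$$F_j=(dj+1)(dj)\cdots(dj+2-m).$$
Substitution expresses $F_jv_j$ as an integer combination of products of factors $v_i$ or $\kappa v_i$ whose indices sum to $j-1$.

Let $H_j=\prod_{i=1}^jF_i^{\lfloor j/i\rfloor}$. Let $\mathcal A_j$ be the set of polynomials in $\kappa$ of degree at most $j$ with coefficients in $H_j^{-1}\mathbb Z$. Since $H_iH_j$ divides $H_{i+j}$, we have $\mathcal A_i\mathcal A_j\subset\mathcal A_{i+j}$. Since $F_jH_{j-1}$ divides $H_j$, induction gives $v_j,\kappa v_j\in\mathcal A_j$.

Only the powers $t^{1-l+dj}$ occur in $Y^{(l)}$, and their coefficients lie in $\mathcal A_j$. Every entry of $\mathcal T(\Xi)$ therefore lies in $\mathcal A_J$, where $J=\lceil(I+mD)/d\rceil\le Cp/d$. Moreover,
$$\log H_J\le mJ(1+\log J)\log(dJ+1)\le C(p/d)\log^2p\le Cp.$$

By Step 1, some maximal minor of $\mathcal T(\Xi)$ is a nonzero polynomial in $\kappa$. Its degree is at most $\bar pJ$, so it is nonzero at $\kappa=1/L$ for some integer $1\le L\le\bar pJ+1$. Fix this $\kappa$ and put $y(t)=Y(t/8)$.

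The function $y$ solves (1) for some $\theta_*\in[-1,1]^p$, and its state $\xi$ has $|\xi(0)|=1/8$. The matrix $\mathcal T(\xi)$ has rank $\bar p$, and its entries have the common denominator $H_JL^J8^{I+mD}\le e^{Cp}$. Hence every nonzero maximal minor has modulus at least $e^{-Cp^2}$.

*Step 3: initial states.* The span of the functions $\xi(t)^\beta$, $|\beta|\le D$, has a basis $f_\nu=t^{i_\nu}+O(t^{i_\nu+1})$ with $i_1<\dots<i_{\bar p}\le I$. The matrix expressing the monomials in this basis has determinant $\Delta\ne0$, equal to the minor of $\mathcal T(\xi)$ on the rows $i_\nu$. Since the system is autonomous,
$$g(t):=W\big(\theta_*,\xi(t),\xi(2t),\dots,\xi(Rt)\big)=\Delta\det\big[f_\nu^{(i)}(rt)/i!\big].$$

Multiply row $(r,i)$ by $t^i$, divide column $\nu$ by $t^{i_\nu}$, and let $t\to0$. This gives
$$[t^\omega]g=\Delta\det\Big[\binom{i_\nu}{i}r^{i_\nu-i}\Big],\qquad \omega=\sum_\nu i_\nu-\sum_r\binom{k_r}2\in[0,Cp^2].$$
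The last determinant is an integer. If it vanished, a nonzero combination of $\bar p$ powers of $t$ would have $\bar p$ positive zeros counted with multiplicity, contrary to Descartes' rule. So $|[t^\omega]g|\ge e^{-Cp^2}$.

For $|t|\le\tau/R$, (3) gives $|\xi(rt)|\le1/4$, and (B.3) gives $|g(t)|\le e^{Cp^2}$. After rescaling, apply Lemma 5 with $k=\omega+1$ and $h=1/64$. It yields a real $t\in[0,\tau/R]$ with $|g(t)|\ge e^{-Cp^2}$. The corresponding argument of $W$ lies in $\mathcal K$. ∎

### B.3 From one system to most systems

**Lemma 8.** *Let $\rho>1$, and let $F$ be a polynomial on $\mathbb C^N$ with $|F(z)|\le1$ for $|z|\le1+2\rho$. Let $z_*\in[-1,1]^N$, and let $Z$ be uniform on this cube. For $s\ge1$ and an absolute constant $C$,*
$$\big\|\log|F(Z)|\big\|_{L^s}\le\Big(1+C\,\frac{s+\log N}{\log\rho}\Big)\,\big|\log|F(z_*)|\big|.$$

*Proof.* Assume $F(z_*)\neq0$. Write $Z=z_*+S(Z'-z_*)$, where $Z'$ lies on the boundary of the cube, and $S$ is independent of $Z'$ with density $Nu^{N-1}\le N$ on $[0,1]$. Condition on $Z'$.

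By the Poisson–Jensen formula on $|\zeta|<\rho$, the function $-\log|F(z_*+\zeta(Z'-z_*))|$ is the sum of a nonnegative harmonic function and finitely many Green functions
$$G_a(\zeta)=\log\frac{|\rho^2-\zeta\bar a|}{\rho|\zeta-a|},\qquad |a|<\rho.$$
By Minkowski's inequality, it suffices to bound each summand at $S$ by the stated multiple of its value at $0$.

For summands harmonic on $|\zeta|<\sqrt\rho$, Harnack's inequality gives the factor $(\sqrt\rho+1)/(\sqrt\rho-1)\le1+4/\log\rho$.

The others have $|a|<\sqrt\rho$, so $G_a(0)\ge\frac12\log\rho$. They satisfy
$$0\le G_a(S)\le G_a(0)+\log2+\log(1+1/|S-a|).$$
Since $\mathbb P(|S-a|\le u)\le2Nu$, the last term has $L^s$ norm at most $C(s+\log N)$. ∎

Let $F$ be $W$ divided by the bound in (B.3). Split the coordinates into blocks.

- Block $0$ contains the coordinates of $4x_1,\dots,4x_R$ and the $\theta_\beta$ with $|\beta|<s$. Use $\rho=1.1$. The factor in Lemma 8 is at most $Cs$.
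- Block $j\ge1$ contains the $\theta_\beta$ with $2^{j-1}s\le|\beta|<2^js$. Use $\rho=1.1^{2^{j-1}s}$. There are at most $(2^js+1)^m$ coordinates, so the factor is at most $1+Cj2^{-j}$.

In each case the required polydisc lies within (B.2). Starting from $\vartheta_*$, replace the nonempty blocks one at a time by uniform variables, and apply Lemma 8 conditionally on the blocks already replaced. The product of the factors is at most $Cs$. By Lemma 7, $\|\log|F|\|_{L^s(\mu)}\le Csp^2$. Markov's inequality now gives
$$\mu\{|W|<e^{-Csp^2}\}\le e^{-s}. \tag{B.5}$$

### B.4 From the determinant to the least singular value

Fix $\vartheta\in\mathcal K$ with $|W|\ge e^{-Csp^2}$. Let $M$ be the matrix defining $W$, with row $(r,i)$ multiplied by $\tau^i$. Its entries have modulus at most $1$. Thus $\|M\|\le\bar p$, and $|\det M|\ge e^{-Csp^2}$.

Let $Q=b^\top\phi$, with $\|b\|=1$, attain the minimum defining $\gamma=\gamma_{\bar k}$. Let $H$ have degree at most $D-d$. Cauchy's estimate gives $\tau^i|[t^i]H(\xi_r)|\le\sqrt{\bar p}\,\|H\|$. Multiplying Taylor series and using (F3),
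$$\|M(QH)\|\le\bar p^{\,2}\gamma\|H\|\le\bar p^{\,2}2^{mD}\gamma\,\|QH\|.$$

The multiples $QH$ form a space of dimension $p'=\binom{D-d+m}{m}\ge\lambda^mp$. So at least $p'$ singular values of $M$ are at most $\bar p^{\,2}2^{mD}\gamma$, and
$$e^{-Csp^2}\le|\det M|\le\big(\bar p^{\,2}2^{mD}\gamma\big)^{p'}\,\bar p^{\,\bar p}.$$
Hence $\gamma_{\bar k}\ge\exp(-Cs\lambda^{-m}p)$. Theorem 2 follows from (A.1), (B.1), (B.5) and $\bar k-1\le\bar p/R$. ∎

## Appendix C. Proof of Theorem 3

Let $\|g\|_n$ be the root mean square of $g$ at the sampling times, and let $\|g\|_{C^m}=\max_{j\le m}\sup_{[0,T]}|g^{(j)}|$. For several runs, take the Euclidean norm over $r$.

**The filter.** Let $q$ be a polynomial of degree less than $K$, and let $n\ge4K^2$. Markov's polynomial inequality states that $\|q'\|_\infty\le2K^2\|q\|_\infty/T$. So $|q|\ge\|q\|_\infty/2$ on an interval of length $T/(4K^2)$, which contains at least $n/(8K^2)$ sampling times. It follows that
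$$\|q\|_{C^m}\le\Lambda\|q\|_n,\qquad\Lambda=6K(2K^2/T)^m. \tag{C.1}$$

If $g$ is holomorphic and bounded by $A$ on $|t|\le\tau$, its Taylor remainder of order $K$ is at most $2A(2T/\tau)^K$ on $|t|\le2T$. Apply Cauchy's estimate to the remainder and (C.1) to its projection. This gives
$$\|g-\Pi g\|_{C^m}\le C\Lambda A(2T/\tau)^K. \tag{C.2}$$
Since $\Pi$ is an orthogonal projection of rank $K$ on each run, $\mathbb E\|\Pi w\|_n^2\le RK/n$.

**Stability.** For $\tilde\theta\in[-1,1]^p$, the function $\tilde\theta^\top\phi$ is $C$-Lipschitz on $[-\frac12,\frac12]^m$. By (1) and the definition of $\bar\sigma$,
$$\bar\sigma\|\tilde\theta-\theta\|\le\mathcal R(\tilde\theta,v)+C\|v-y\|_{C^m},\qquad\mathcal R(\theta,v)\le C\|v-y\|_{C^m}. \tag{C.3}$$

**Part (a).** Take $v=\Pi z$. Minimality of $\hat\theta$ and (C.1)–(C.3) give
$$\bar\sigma\,\mathbb E\|\hat\theta-\theta\|\le C\Lambda\big(\sqrt{K/n}+32^{-K}\big).$$
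Substitute $K=\lceil\log n\rceil$, which satisfies $n\ge4K^2$ for $n\ge200$.

**Part (b).** Let $\check y$ be the output at $\check\vartheta$. Put $e=\check y-y$ and $\Delta=\|\check\theta-\theta\|+\max_r|\check x_r-x_r|$. Minimality gives $\|\Pi e\|_n\le2\|\Pi w\|_n$. By (4), $|e_r|\le C\Delta$ on $|t|\le\tau$.

We have $\mathcal R(\check\theta,\check y)=0$ and $|\check x_r-x_r|\le\|e\|_{C^m}$. Therefore
$$\sigma_0\Delta\le C\|e\|_{C^m}\le C\Lambda\|\Pi w\|_n+C\Lambda(2T/\tau)^K\Delta .$$
For $T\le\tau/64$ we have $2T/\tau\le\min(1/32,T^c)$. The coefficient of $\Delta$ on the right is thus at most $CK^{2m+1}32^{-K/2}T^{cK/2-m}$. If $C_0$ is large enough, this is at most $\sigma_0/2$. Absorb that term and take expectations. ∎

## Appendix D. Proof of Theorem 4

### D.1 A lower bound for most systems

Fix an integer $0\le j<p/R$ and put $q=p-Rj$. Call $\tilde\vartheta$ a *companion* of $\vartheta$ if the two have the same initial states and $\tilde\theta-\theta$ is orthogonal to $\ell_i(\theta,x_r)$ for all $r$ and all $i<j$.

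**Lemma 9.** *Suppose companions in $\mathcal K_T$ always satisfy $|y_r-\tilde y_r|\le\Gamma\|\theta-\tilde\theta\|$ on $[0,T]$. If $\varepsilon\le q/(50p)$ and $64\varepsilon\Gamma\sqrt{nR}<1$, then every estimator succeeds on a set of $\mu$-measure at most $2^{-q}$. This holds even for standard Gaussian noise and known initial states.*

*Proof.* Fix the initial states, and let $\theta$ range over $\mathbb R^p$. If $\tilde\theta-\theta$ is orthogonal to $\ell_0(\theta,x),\dots,\ell_{i-1}(\theta,x)$, then (4) gives $\xi-\tilde\xi=O(t^{i+1})$. Consequently
$$\ell_i(\tilde\theta,x)=\ell_i(\theta,x). \tag{D.1}$$

*Coordinates.* List the $Rj$ vectors $\ell_i(\theta,x_r)$, $i<j$, in order of increasing $i$, and append $q$ zero vectors. Apply Gram–Schmidt, replacing any vector that lies in the span already built by the first standard basis vector that does not. This gives an orthonormal basis $e_1(\theta),\dots,e_p(\theta)$. Put $a_\nu=e_\nu^\top\theta$.

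By (D.1) and induction, $e_\nu$ depends only on $a_1,\dots,a_{\nu-1}$. The dependence is Borel, since $e_\nu$ can be computed at the point $\sum_{i<\nu}a_ie_i$. Thus $a\mapsto\theta=\sum_\nu a_\nu e_\nu$ is a Borel bijection of $\mathbb R^p$.

This bijection preserves Lebesgue measure. Indeed, Householder factorization writes the matrix $(e_1\ \cdots\ e_p)$ as $O_1\cdots O_p$, where $O_\nu$ is orthogonal, acts on coordinates $\nu,\dots,p$, and depends only on $a_1,\dots,a_{\nu-1}$. Apply $O_p,\dots,O_1$ to $a$ in turn. Each step preserves measure, by Fubini's theorem.

For $u\in\mathbb R^q$, let $S_u$ be the map of $\theta$ that adds $u$ to the last $q$ coordinates of $a$. It preserves measure. It also leaves the whole basis unchanged, because the last $q$ basis vectors are determined by the first $Rj$. So $S_u\theta$ is a companion of $\theta$ at distance $\|u\|$.

*Packing.* Let $G\subset[-1,1]^p$ be the set of $\theta$ for which $\vartheta\in\mathcal K_T$ and the mean absolute error under standard Gaussian noise is at most $\varepsilon$. By a volume argument, the ball of radius $32\varepsilon$ in $\mathbb R^q$ contains $4^q$ points $u$ at mutual distances greater than $8\varepsilon$. We claim that the corresponding sets $S_uG$ are disjoint.

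Otherwise $G$ contains companions with $8\varepsilon<\|\theta-\tilde\theta\|\le64\varepsilon$. Under each, the estimate is within $4\varepsilon$ of the truth with probability at least $3/4$. The two data laws thus have total variation distance at least $1/2$. But this distance is at most half the Euclidean distance between their means, hence at most $32\varepsilon\Gamma\sqrt{nR}<1/2$. This proves the claim.

All the sets $S_uG$ lie in the cube of half-side $1+32\varepsilon$. Therefore
$$2^{-p}\operatorname{vol}G\le4^{-q}(1+32\varepsilon)^p\le2^{-q}.$$
Integrate over the initial states. ∎

For companions, put $b=\tilde\theta-\theta$. The function $b^\top\phi(\xi_r(t))$ vanishes to order at least $j$ at $0$, and is bounded by $B\|b\|$ on $|t|\le\tau$. By the Schwarz lemma it is at most $B\|b\|(|t|/\tau)^j$ in modulus. Apply (4), and integrate the last state coordinate $m-1$ times. For $T\le\tau$, we may thus take
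$$\Gamma=C(T/\tau)^{j+m}. \tag{D.2}$$

### D.2 Matching the bounds

Let $T\le\tau/64$ and $\varepsilon,\sigma_0\le1$. If $\mu\{\bar\sigma\ge\sigma_0\}\ge1-\delta$, then Theorem 3(b) gives
$$n^*\le C\Big(1+\frac{\log\sigma_0}{\log T}\Big)^{4m+4}\,T^{-2m}\sigma_0^{-2}\varepsilon^{-2}. \tag{D.3}$$

**Part (a).** Let $k=\lceil p/R\rceil$. By Theorem 1 we may take $\sigma_0=cT^{k-1}$ in (D.3), with $c$ depending on $\phi,R,\delta$. The factor in parentheses is then bounded, which gives the upper bound.

For the lower bound, use Lemma 9 and (D.2) with $j=k-1$. Here $q\ge1$, so $2^{-q}<1-\delta$.

**Part (b).** Choose $\lambda$ and $d_0>m$ with $(1+\lambda+1/d_0)^m\le1+\eta/8$, and take $s=1+\log(1/\delta)$. With $C$ from Theorem 2, choose $T_0\le\tau/64$ so that
$$T_0^{\eta/(8R)}\le\exp(-Cs\lambda^{-m}).$$
For $T\le T_0$ we may then take $\sigma_0=T^{(1+\eta/4)p/R}$ in (D.3), which gives
$$n^*\le Cp^{4m+4}\,T^{-2m}\,T^{-(2+\eta/2)p/R}\,\varepsilon^{-2}.$$
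Since $T\le1/64$, enlarging $d_0$ makes $Cp^{4m+4}T^{-2m}\le T^{-\eta p/(2R)}$. This is the upper bound.

For the lower bound, take $j=\lfloor(1-\eta/4)p/R\rfloor$ and $\varepsilon_0=\eta/200$. Then $q\ge\eta p/4$. By (D.2), Lemma 9 applies whenever
$$n\le c\,\varepsilon^{-2}(\tau/T)^{(2-\eta/2)p/R},$$
where we may assume $c\le1$. The right side is at least $\varepsilon^{-2}T^{-(2-\eta)p/R}$ once $p\ge R$ and $T_0^{\eta/2}\le c\tau^2$. The success set then has measure at most $2^{-q}\le2^{-\eta p/4}$, and $2^{-q}<1-\delta$.

**Part (c).** Let $\theta_0$ be the constant coefficient. On $\{|\xi|\le1/2\}$ the vector field is bounded by $|\theta_0|+C|\xi|$. By Grönwall's inequality, $\mathcal K_T$ contains every $\vartheta\in\mathcal K$ with $|\theta_0|,|x_r|\le ce^{-CT}$. So $\mu(\mathcal K_T)\ge c_T>0$, independently of $d$.

For the upper bound, apply part (b) with $\eta=1/2$ and with $\delta c_T$ in place of $\delta$. Use only the samples in $[0,T/L]$, where $L$ is an integer with $T/L\le T_0$. This costs a factor $L$ in $n$.

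For the lower bound, take $j=\lfloor p/(2R)\rfloor$ and $\varepsilon\le1/100$. If $\vartheta\in\mathcal K_T$, then (3) applies at every real time in $[0,T]$. So $\xi_r$ extends holomorphically to the $\tau$-neighborhood of $[0,T]$, with $|\xi_r|\le1/2$.

Map this neighborhood conformally onto the unit disc, fixing $0$. The interval $[0,T]$ goes into a disc about $0$ of radius $\varrho<1$, where $\varrho$ depends only on $m$ and $T$. For companions in $\mathcal K_T$, the Schwarz lemma gives $|b^\top\phi(\xi_r)|\le B\|b\|\varrho^j$ on $[0,T]$. Grönwall's inequality on $[0,T]$ then permits $\Gamma=Ce^{CT}\varrho^j$.

By Lemma 9, when $n\le ce^{-2CT}\varepsilon^{-2}\varrho^{-2j}$, every estimator succeeds on measure at most $2^{-p/2}$. For large $d$ this is less than $(1-\delta)c_T$, which proves the lower bound. ∎
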